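\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\md}{\mathsf{d}}
\newcommand{\um}[1]{\left\langle #1\right\rangle}
\newcommand{\Mean}{\mathrm{M}}
\newcommand{\lMean}{\underline{\mathrm{M}}}
\DeclareMathOperator{\dens}{dens}
\DeclareMathOperator{\law}{law}
\allowdisplaybreaks

\title{Besicovitch Pseudo Almost Periodic Solutions of Delayed Stochastic
Neural Networks under Dissipation in the Mean}
\author{Claude}
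\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Cao and Li obtained Besicovitch $(\mu,\nu)$-pseudo almost periodic
solutions in distribution for stochastic neural networks with small weights,
uniformly positive self-feedback and smooth Bohr almost periodic delays. We
study the same networks with Lipschitz activations and bounded Besicovitch
pseudo almost periodic parameters. The parameters now include the delays, which
may be discontinuous. The measure $\mu$ satisfies the usual translation
condition, and no relation between $\mu$ and $\nu$ is needed. For $p\ge2$ we
replace the smallness conditions by the requirement that one explicit
dissipation rate have positive lower Besicovitch mean. Then exactly one solution
on the line has segments whose $p$-th moment does not tend to infinity as
$t\to-\infty$. It is Besicovitch pseudo almost periodic in distribution and
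globally exponentially stable in $p$-th mean, although it can be unbounded. The
mean condition is also necessary on a family of fully connected linear networks
of every size. Without any dissipation inequality, we show that a bounded,
uniformly attracting Besicovitch pseudo almost periodic solution exists if and
only if the solutions started from zero are uniformly bounded and the network
forgets bounded initial data uniformly. The main tool is a structure theorem for
bounded Besicovitch pseudo almost periodic functions.
\end{abstract}

\section{Introduction}

Among the standard extensions of Bohr's almost periodic functions, those of
Besicovitch type are the widest, because their seminorm disregards the values of
a bounded function on any set of density zero \cite{ABG,Bes}. Adding a term that
is small on average with respect to a measure gives the pseudo almost periodic
classes and their relatives; see \cite{BCE}. For stochastic differential
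equations such properties should be asked of the law of the solution, since
almost periodicity in mean square fails in simple examples \cite{MR}. Results in
distribution are known for Bohr and other recurrent coefficients \cite{CL}, for
Stepanov coefficients and ergodic perturbations \cite{Bed1,Bed2}, and for
Besicovitch coefficients \cite{LW}.

The closest work to ours is that of Li, Cao and Li \cite{LCL}. They defined
Besicovitch $(\mu,\nu)$-pseudo almost periodic processes, and their Theorems 4.3
and 4.4 give a unique, exponentially stable solution of this kind for a delayed
stochastic neural network (NN). They assume that the self-feedback is bounded
below by a positive constant, and that the delays are $C^1$ and Bohr almost
periodic with derivatives bounded by a constant less than one. They also impose
several smallness conditions on the suprema of the weights and of their almost
periodic parts. Some of these contain the factor $11^{p-1}$ and exponentials of
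the delays. The related results on Besicovitch pseudo almost automorphy
\cite{LC} and Weyl pseudo almost periodicity \cite{CKV} likewise require a
contraction constant to be small.

On the one hand, the Bohr theory suggests that much less should suffice. There,
stability implies almost periodicity in many settings \cite{Yo}, including
stochastic ones \cite{LLW}, and incremental stability has been used for Stepanov
forcing \cite{GGL}. A scalar damping coefficient need only have positive mean
\cite{Fi}. On the other hand, the arguments of the Bohr theory use the
compactness of the hull of the coefficients or the uniformity of their mean
values, and a Besicovitch function has neither property. A damping coefficient
with positive Besicovitch mean may be negative on arbitrarily long intervals,
and the equation may then have no bounded solution. Moreover, the almost
periodic part of a coefficient is not unique, and the equation formed from the
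almost periodic parts need not be stable.

This paper overcomes these difficulties for bounded parameters, Lipschitz
activations, $p\ge2$, and a measure $\mu$ satisfying the translation condition
of \cite{BCE,LCL}. Its contributions are as follows.
\begin{enumerate}
\item The conclusions of \cite{LCL} hold as soon as one explicit dissipation
rate has positive lower Besicovitch mean (Theorem \ref{main}). Uniqueness holds
among solutions whose segments do not tend to infinity in $L^p$ as
$t\to-\infty$. The self-feedback may change sign. The hypotheses of \cite{LCL}
imply ours (Remark \ref{compare}), and our condition is necessary on a family of
linear networks of every size (Example \ref{sharp}).
\item The delays need only be bounded and Besicovitch pseudo almost periodic. No
stability or smallness is asked of the almost periodic parts of the parameters,
and the growth comparison between $\mu$ and $\nu$ is dropped.
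\item Every solution on the line that attracts in a weak averaged sense is
Besicovitch pseudo almost periodic in distribution (Theorem \ref{transfer}).
This yields a necessary and sufficient condition for the existence of a bounded,
uniformly attracting solution of that kind (Theorem \ref{iff}).
\end{enumerate}

The method differs from that of \cite{LCL}. We prove that a bounded ergodic
perturbation lives, up to a function of seminorm zero, on a set that is
$(\mu,\nu)$-small and invariant under translations modulo density zero. Cutting
the solution along this set gives its decomposition. A maximal inequality takes
the place of the uniformity of the mean. Three other ingredients are borrowed.
Approximation by functionals of a finite past is the fading memory idea of
systems theory \cite{BC}. Almost periodicity along the Wiener shift comes from
\cite{RF,ZZ}. The moment estimate of Lemma \ref{comparison} is a comparison
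argument of a known type; see \cite{Ng} and, for rates that change sign,
\cite{CY}.

Section 2 fixes the notation and the model. Section 3 proves the structure
theorem and a composition theorem. Section 4 treats the solutions of the
network. Section 5 gives an application and examples that test the hypotheses,
and Section 6 concludes.

\section{Preliminaries and model description}

Fix $p\ge2$. The Lebesgue measure of $A\subset\R$ is $|A|$. For a bounded
measurable $u:\R\to[0,\infty)$ put
\[
\um{u}=\limsup_{l\to\infty}\frac1{2l}\int_{-l}^l u(t)\dd t,
\qquad \dens A=\um{\one_A}.
\]
This upper mean is subadditive and translation invariant, and
\begin{equation}\label{powers}
\um{u}^p\le\um{u^p}\le(\sup u)^{p-1}\um{u}.
\end{equation}
For a bounded measurable $v\ge0$ of two variables, Fubini's theorem and the
reverse Fatou lemma give
\begin{equation}\label{fatou}
\um{\int_{-T}^0v(\cdot,s)\dd s}\le\int_{-T}^0\um{v(\cdot,s)}\dd s .
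\end{equation}

Let $(\U,\md)$ be a separable metric space of finite diameter. For measurable
$X,Y:\R\to\U$ write
\[
D(X,Y)=\um{\md(X(\cdot),Y(\cdot))},\qquad \Delta_X(\tau)=D(X(\cdot+\tau),X).
\]

\begin{definition}\label{defap}
The function $X$ is \emph{Besicovitch almost periodic} if $\Delta_X(\tau)\to0$
as $\tau\to0$ and $\{\tau:\Delta_X(\tau)<\varepsilon\}$ is relatively dense for
each $\varepsilon>0$. It is \emph{classically Besicovitch almost periodic}, or
\emph{classical} for short, if it is a $D$-limit of Bohr almost periodic
functions.
\end{definition}

Both classes are closed under $D$-limits, and the first contains the second. By
\eqref{powers}, for bounded functions with values in a normed space the first
class is the class $B^p_{AP}$ of \cite{LCL}. For bounded real functions the
second is Besicovitch's own class of limits of trigonometric polynomials
\cite{Bes}. Such a function $f$ has a mean value
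$\Mean\{f\}=\lim_{t\to\pm\infty}t^{-1}\int_0^tf$.

\begin{lemma}\label{joint}
If $X$ is Besicovitch almost periodic, then $\Delta_X$ is Bohr almost periodic.
A vector of finitely many Besicovitch almost periodic functions is Besicovitch
almost periodic.
\end{lemma}
\begin{proof}
The first claim follows from
$|\Delta_X(s+\tau)-\Delta_X(s)|\le\Delta_X(\tau)$. A finite sum of functions
$\Delta_X$ is therefore Bohr almost periodic and vanishes at $0$. Hence it is at
most $\varepsilon$ at each of its $\varepsilon$-almost periods.
\end{proof}

\begin{definition}
Let $\lambda:\R\to\R$ be bounded and measurable, and put
$A_T\lambda(t)=T^{-1}\int_{t-T}^t\lambda$. The \emph{lower Besicovitch mean} of
$\lambda$ is
\[
\lMean\{\lambda\}=\sup\Big\{m\in\R:\ \inf_{T>0}\um{(m-A_T\lambda)^+}=0\Big\}.
\]
\end{definition}

Clearly $\lMean\{\lambda\}\ge\inf_tA_T\lambda(t)$ for every $T$. If $\lambda$ is
classical, then $\lMean\{\lambda\}=\Mean\{\lambda\}$. Indeed, approximation by
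trigonometric polynomials gives $\um{|A_T\lambda-\Mean\{\lambda\}|}\to0$ as
$T\to\infty$, while $\um{(m-A_T\lambda)^+}\ge m-\Mean\{\lambda\}$.

\begin{lemma}\label{maximal}
Let $\gamma<\lMean\{\lambda\}$ and $0<\varepsilon<1/2$. There are a constant $C$
and a set $G$ with $\dens G\le\varepsilon$ such that, for all $L\ge0$,
\begin{gather}
\int_0^L\lambda\ge\gamma L-C,\qquad \int_{-L}^0\lambda\ge\gamma L-C,\label{max1}\\
\int_{t-L}^t\lambda\ge\gamma L-C\qquad\text{for every }t\notin G.\label{max2}
\end{gather}
\end{lemma}
\begin{proof}
Choose $\kappa>0$ and then $T>0$ such that $v=(\gamma+\kappa-A_T\lambda)^+$
satisfies $\um v<\kappa\varepsilon/2$. There is $l_0$ with
$\int_{-l}^lv\le\kappa\varepsilon l$ for $l\ge l_0$. The integrals of $\lambda$
and $A_T\lambda$ over any bounded interval differ by at most $T\sup|\lambda|$,
so
\[
\int_s^t\lambda\ge(\gamma+\kappa)(t-s)-\int_s^tv-T\sup|\lambda|\qquad(s\le t).
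\]
This gives \eqref{max1}. It also gives \eqref{max2} for the open set
\[
G=\Big\{t:\ \int_{t-L}^tv>\kappa L\ \text{ for some }L>0\Big\}.
\]
Let $l\ge l_0$ and $|t|\le l$. For $L\ge l$ we have
$\int_{t-L}^tv\le\int_{-2L}^{2L}v<\kappa L$. Thus only intervals inside
$[-2l,2l]$ can witness $t\in G$. The one-sided Hardy--Littlewood inequality
states that
$|\{t:\sup_{L>0}L^{-1}\int_{t-L}^th>\kappa\}|\le\kappa^{-1}\int_\R h$ for
integrable $h\ge0$. With $h=v\one_{[-2l,2l]}$ it yields
$|G\cap[-l,l]|\le2\varepsilon l$.
\end{proof}

Let $w=(w_1,\dots,w_n)$ be a two-sided standard Brownian motion. As in
\cite{LCL} we use the natural filtration: $\mathcal F_t$ is the completed
$\sigma$-field of the increments of $w$ before time $t$. We may therefore work
on the canonical space $\Omega$, which carries the measure preserving shifts
$\theta_t\omega=\omega(t+\cdot)-\omega(t)$. The norm of $L^p(\Omega,\mathbb X)$,
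for any separable Banach space $\mathbb X$, is written $\|\cdot\|_p$. For laws
on $\mathbb X$ we use the distance
\[
d_{BL}(P_1,P_2)=\sup\Big\{\Big|\int\varphi\dd(P_1-P_2)\Big|:\
\sup|\varphi|\le1,\ \operatorname{Lip}\varphi\le1\Big\}.
\]
If $\boldsymbol\delta_0$ is the point mass at $0$, then
\begin{equation}\label{bl}
d_{BL}(\law(X+Z),\law X)\le2\,\E(1\wedge\|Z\|)
\le2\min\{1,\ \|Z\|_p,\ d_{BL}(\law Z,\boldsymbol\delta_0)\}.
\end{equation}

The network of \cite{LCL} is, for $i=1,\dots,n$,
\begin{align}\label{net}
\mathrm{d}x_i(t)={}&\Big[-k_i(t)x_i(t)+\sum_{j=1}^nc_{ij}(t)f_j(x_j(t))
+\sum_{j=1}^nd_{ij}(t)g_j(x_j(t-\eta_{ij}(t)))+I_i(t)\Big]\mathrm{d}t\nonumber\\
&+\sum_{j=1}^nU_{ij}(t)\delta_j(x_j(t-r_{ij}(t)))\dd w_j(t).
\end{align}
We call $k_i,c_{ij},d_{ij},U_{ij},I_i,\eta_{ij},r_{ij}$ the \emph{parameters}
and collect them in one vector $a(t)$. They are always deterministic, measurable
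and bounded. Thus $a$ takes values in a compact box $K$, whose delay coordinates
lie in $[0,\rho]$ for some $\rho>0$.

Put $\Cc=C([-\rho,0],\R^n)$ with the supremum norm, and let
$x_t=x(t+\cdot)\in\Cc$ be the segment of $x$ at time $t$. For
$\phi\in L^p(\Omega,\Cc)$ put
$[\phi]_p=\sup_{-\rho\le s\le0}\|\phi(s)\|_p\le\|\phi\|_p$.

\section{Besicovitch pseudo almost periodic functions and processes}

Let $\mathcal M$ be the set of positive measures on the Lebesgue $\sigma$-field
of $\R$ that are finite on bounded sets and have infinite total mass. Fix
$\mu,\nu\in\mathcal M$ and put $V(h)=\nu([-h,h])$. Our only assumption on the
measures is condition $(A_2)$ of \cite{LCL}, which comes from \cite{BCE}.
\begin{itemize}
\item[$(A)$] For each $\tau\in\R$ there are $\zeta>0$ and a bounded interval $J$
such that $\mu(B+\tau)\le\zeta\mu(B)$ for all measurable $B$ disjoint from $J$.
\end{itemize}
We do not assume their condition $(A_1)$, namely $\mu([-h,h])=O(V(h))$. A
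measurable function $u\ge0$ is called \emph{ergodic} if
$\int_{[-h,h]}u^p\dd\mu=o(V(h))$ as $h\to\infty$.

\begin{definition}[cf.\ \cite{LCL}]\label{defpap}
A bounded real function $f$ is \emph{Besicovitch $(\mu,\nu)$-pseudo almost
periodic} if $|f-f^1|$ is ergodic for some bounded Besicovitch almost periodic
$f^1$. A process $X:\R\to L^p(\Omega,\mathbb X)$ is \emph{Besicovitch
$(\mu,\nu)$-pseudo almost periodic in distribution} if $X=X_1+X_2$ with locally
$p$-integrable processes $X_1,X_2$, where $t\mapsto\law X_1(t)$ is Besicovitch
almost periodic for $d_{BL}$ and
$t\mapsto d_{BL}(\law X_2(t),\boldsymbol\delta_0)$ is ergodic.
\end{definition}

Projecting $f^1$ onto a compact interval containing the range of $f$ preserves
almost periodicity, in either sense, and does not increase $|f-f^1|$. So the
boundedness of $f^1$ is no restriction. For processes our definition is slightly
stronger than that of \cite{LCL}, which does not require
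$\Delta_{\law X_1}(\tau)\to0$ as $\tau\to0$.

\begin{definition}
A measurable set $S\subset\R$ is \emph{removable} if $\one_S$ is ergodic and
$\dens(S\mathbin{\triangle}(S+\tau))=0$ for every $\tau\in\R$.
\end{definition}

A removable set can be large. For $\mathrm{d}\mu=e^t\dd t$, the negative
half-line is removable. Below, $Q_j=[j,j+1)$ for $j\in\mathbb Z$.

\begin{lemma}\label{cells}
Under $(A)$ there are $\zeta\ge1$ and $j_0$ such that, for $|j|\ge j_0$ and all
Borel functions $u\ge0$,
\[
\mu(Q_{j\pm1})\le\zeta\mu(Q_j),\qquad
\mu(Q_j)\int_{Q_j}u\dd t\le\zeta\int_{Q_j}u\dd\mu .
\]
\end{lemma}
\begin{proof}
Let $F_N$ be the set of $\tau$ such that
$\int\varphi(t-\tau)\dd\mu(t)\le N\int\varphi\dd\mu$ for all continuous
$\varphi\ge0$ with compact support in $\{|t|>N\}$. These sets are closed and
increasing, and they cover $\R$ by $(A)$. By Baire's theorem some $F_N$ contains
an interval $[\tau_0-1/q,\tau_0+1/q]$ with $q\in\mathbb N$. Enlarging $N$, we
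also have $-\tau_0\in F_N$. By regularity, $\mu(B+\tau)\le N\mu(B)$ for
$\tau\in F_N$ and Borel $B\subset\{|t|>N\}$.

Translation by $\tau\in[-1,1]$ is the composition of $q$ translations by
$\tau_0+\tau/q$ and $q$ translations by $-\tau_0$. Hence
$\mu(B+\tau)\le N^{2q}\mu(B)$ for all $|\tau|\le1$ and all Borel $B$ outside one
fixed bounded interval. This proves the first inequality. For Borel
$B\subset Q_j$ with $|j|$ large, Fubini's theorem gives
\[
|B|\,\mu(Q_j)=\int_{-1}^1\mu\big((B+\tau)\cap Q_j\big)\dd\tau\le2N^{2q}\mu(B),
\]
which proves the second.
\end{proof}

\begin{theorem}\label{structure}
Let $\mu,\nu\in\mathcal M$ and let $(A)$ hold. For every bounded ergodic $u$
there is a removable set $S$ with $\um{u\one_{S^c}}=0$. Consequently, a bounded
measurable function $f$ is Besicovitch $(\mu,\nu)$-pseudo almost periodic if and
only if $f\one_{S^c}$ is Besicovitch almost periodic for some removable $S$.
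\end{theorem}
\begin{proof}
After setting $u=0$ on a suitable Lebesgue null set, we may assume that $u$ is
Borel. By Lemma \ref{cells}, $\mu([-h,h])=o(e^{bh})$ for some $b>0$.

\emph{Step 1: thickening.} For $m\in\mathbb N$ let $S_m$ be the union of the
intervals $[j-m,j+m+1)$ over all $j$ with $\int_{Q_j}u\dd t>1/m$. These sets
increase with $m$. For such a $j$ with $|j|\ge j_0+m$, Lemma \ref{cells} and
Jensen's inequality give
\[
\mu([j-m,j+m+1))\le(2m+1)\zeta^m\mu(Q_j)
\le(2m+1)\zeta^{m+1}m^p\int_{Q_j}u^p\dd\mu .
\]
If this interval meets $[-h,h]$, then $Q_j\subset[-h-m-1,h+m+1]$. Since $u$ is
ergodic and $V(h)\to\infty$, we obtain for each fixed $m$
\begin{equation}\label{thick}
\mu(S_m\cap[-h,h])=o(V(h+m+1)).
\end{equation}

\emph{Step 2: the scales at which $V$ jumps.} Let
\[
B_m=\{h\ge0:\ V(h)\le e^{bh}\ \text{ and }\ V(h+m+1)>e^{m(m+1)}V(h)\}.
\]
By \eqref{thick} and the choice of $b$, we have $\mu(S_m\cap[-h,h])=o(V(h))$ as
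$h\to\infty$ outside $B_m$. Fix $h_*$ with $V(h_*)\ge1$. If $h_1<\dots<h_N$ lie
in $B_m\cap[h_*,H]$ and are at least $m+1$ apart, then
$e^{m(m+1)(N-1)}\le V(h_N)\le e^{bH}$. The intervals of radius $m+1$ around a
maximal family of such points cover $B_m\cap[h_*,H]$. Therefore
\[
|B_m\cap[0,H]|\le h_*+2(m+1)+2bH/m .
\]

\emph{Step 3: the set $S$.} By Step 2 we can choose positive integers $l_m$ with
$l_{m+1}\ge(m+1)l_m$ such that, for all $h\ge l_m$,
\begin{equation}\label{choice}
|B_m\cap[0,h]|\le\frac{3bh}m,\qquad\text{and}\qquad
\mu(S_m\cap[-h,h])\le\frac{V(h)}m\ \text{ if }h\notin B_m .
\end{equation}
Put $m(h)=m$ for $l_m\le h<l_{m+1}$, and define
\begin{gather*}
B=\{h\ge l_1:h\in B_{m(h)}\},\qquad S^*=\{t:|t|\ge l_1,\ t\in S_{m(|t|)}\},\\
S=\{t\in S^*:|t|\notin B\}.
\end{gather*}
Let $m=m(H)\ge2$, so that $l_{m-1}\le H/m$. By \eqref{choice},
$|B\cap[0,H]|\le H/m+6bH/(m-1)$. Hence $\dens(S^*\setminus S)=0$.

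The boundary points of $S^*$ are integers. Each one in $[-H,H]$ lies in
$[-l_{m-1},l_{m-1}]$, or equals $\pm l_m$, or is a boundary point of $S_{m-1}$
or $S_m$. The components of these two sets have length at least $2m-1$. So $S^*$
has $O(H/m)=o(H)$ boundary points in $[-H,H]$. Since
$S^*\mathbin{\triangle}(S^*+\tau)$ lies within distance $|\tau|$ of the
boundary, it has density zero. The same follows for
$S\mathbin{\triangle}(S+\tau)$.

If $l_m\le|t|<l_{m+1}$ on the interior of $Q_j$, then either this interior lies
in $S^*$ or $\int_{Q_j}u\dd t\le1/m$. Thus $\int_{Q_j\setminus S^*}u\dd t\to0$
as $|j|\to\infty$. As $u$ is bounded and $\dens(S^*\setminus S)=0$, we get
$\um{u\one_{S^c}}=0$.

If $h\ge l_1$ and $h\notin B$, then $S\cap[-h,h]\subset S_{m(h)}$, and
\eqref{choice} gives $\mu(S\cap[-h,h])\le V(h)/m(h)$. For every $t\in S$, the
number $|t|$ is such an $h$. Hence, for arbitrary $H$, the set $S\cap[-H,H]$ is
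empty or is the union of a nondecreasing sequence of sets $S\cap[-h,h]$ with
such $h\le H$. It follows that
\[
\mu(S\cap[-H,H])\le\max\{V(l_N),V(H)/N\}\qquad\text{for every }N.
\]
So $\one_S$ is ergodic, and $S$ is removable.

\emph{Step 4: the equivalence.} If $f$ has the almost periodic part $f^1$, take
$S$ for $u=|f-f^1|$. Then $D(f\one_{S^c},f^1\one_{S^c})=0$ and
$\Delta_{f^1\one_{S^c}}\le\Delta_{f^1}$, so $f\one_{S^c}$ is Besicovitch almost
periodic. The converse follows from $f=f\one_{S^c}+f\one_S$.
\end{proof}

For $\alpha:\R\to K$ let $\alpha^{[t]}=\alpha(t+\cdot)$, regarded as an element
of $L^1([-T,0],K)$. It depends continuously on $t$.

\begin{theorem}\label{memory}
Let $a,a^1:\R\to K$ be measurable, with $a^1$ Besicovitch almost periodic, and
let $S$ be a removable set with $\um{|a-a^1|\one_{S^c}}=0$. Let $X:\R\to\U$ be
measurable. Suppose that there are uniformly continuous maps
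$\Psi_T:L^1([-T,0],K)\to\U$, $T\in\mathbb N$, such that
\[
\lim_{T\to\infty}D\big(X,\Psi_T(a^{[\cdot]})\big)=0 .
\]
\begin{itemize}
\item[(i)] For any $o\in\U$, the function equal to $X$ on $S^c$ and to $o$ on
$S$ is Besicovitch almost periodic.
\item[(ii)] If $a^1$ is classical, there is a step function $T:\R\to\mathbb N$
such that the function equal to $X(t)$ on $S^c$ and to
$\Psi_{T(t)}((a^1)^{[t]})$ on $S$ is classical.
\end{itemize}
\end{theorem}
\begin{proof}
Fix $T$ and $\varepsilon>0$. Since $\Psi_T$ is uniformly continuous and $\md$ is
bounded, there is $C=C(T,\varepsilon)$ with
$\md(\Psi_T(\alpha),\Psi_T(\beta))\le\varepsilon+C\|\alpha-\beta\|_{L^1}$. Let
$G$ be $\R$ or $S^c$. Each translate of $G$ differs from $G$ by a set of density
zero. So \eqref{fatou} gives, for measurable $\alpha,\beta:\R\to K$,
\begin{equation}\label{window}
\um{\one_G\,\md\big(\Psi_T(\alpha^{[\cdot]}),\Psi_T(\beta^{[\cdot]})\big)}
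\le\varepsilon+CT\um{\one_G|\alpha-\beta|}.
\end{equation}
Put $Y_T(t)=\Psi_T((a^1)^{[t]})$. With $G=\R$, \eqref{window} gives
$\Delta_{Y_T}\le\varepsilon+CT\Delta_{a^1}$, so $Y_T$ is Besicovitch almost
periodic. With $G=S^c$, $\alpha=a$ and $\beta=a^1$, its left side is zero,
because $\varepsilon$ is arbitrary. Therefore
\begin{equation}\label{offS}
\lim_{T\to\infty}\um{\one_{S^c}\,\md(X,Y_T)}=0 .
\end{equation}

(i) Replacing $Y_T$ by $o$ on $S$ does not increase $\Delta_{Y_T}$, because $S$
is removable. By \eqref{offS}, the function in (i) is the $D$-limit of these
modified functions.

(ii) If $P:\R\to K$ is Bohr almost periodic, so is $\Psi_T(P^{[\cdot]})$. By
\eqref{window}, each $Y_T$ is classical. If $\dens S^c=0$, take $T(t)\equiv1$.
Suppose now that $\dens S^c>0$.

For real $\varpi\ne0$ we have $\int_{-l}^le^{\mathrm i\varpi t}\one_{S^c}\dd t=o(l)$,
since translation by $\pi/\varpi$ reverses the sign of this integral up to an
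error $o(l)$. By trigonometric approximation,
$\um{v\one_{S^c}}=\um v\dens S^c$ for every bounded classical $v\ge0$. Taking
$v=\md(Y_T,Y_{T'})$ and using \eqref{offS}, we see that $(Y_T)$ is $D$-Cauchy.

We construct a limit by the gluing argument of Marcinkiewicz \cite{Ma}. Choose
$T_m\uparrow\infty$ with $D(Y_{T_m},Y_{T_{m+1}})<2^{-m}$. Then choose
$0=l_1<l_2<\cdots$, tending to infinity, with
$\int_{-l}^l\md(Y_{T_m},Y_{T_{m+1}})\le2^{1-m}l$ for $l\ge l_{m+1}$. Put
$T(t)=T_m$ for $l_m\le|t|<l_{m+1}$, and $Y(t)=Y_{T(t)}(t)$. Then
\[
\int_{l_m\le|t|\le l}\md(Y,Y_{T_m})
\le\sum_{j\ge m,\ l_{j+1}\le l}\int_{-l}^l\md(Y_{T_j},Y_{T_{j+1}})\le2^{2-m}l .
\]
Hence $D(Y,Y_{T_m})\to0$ and $Y$ is classical. By \eqref{offS}, the function in
(ii) is at $D$-distance zero from $Y$.
\end{proof}

\section{Besicovitch pseudo almost periodic solutions in distribution}

\begin{definition}
A \emph{solution on $[s,\infty)$} is a continuous process $x$ on
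$[s-\rho,\infty)$, adapted for $t\ge s$, that satisfies \eqref{net} for $t\ge s$
and has an $\mathcal F_s$-measurable initial segment $x_s\in L^p(\Omega,\Cc)$.
An \emph{entire solution} is a process on $\R$ that is a solution on every
$[s,\infty)$. It is \emph{bounded} if $\sup_t\|x_t\|_p<\infty$.
\end{definition}

By variation of constants, the equation is equivalent to its mild form used in
\cite{LCL}. We shall refer to the following hypotheses.
\begin{itemize}
\item[$(H_1)$] All parameters, including the delays, are bounded and Besicovitch
$(\mu,\nu)$-pseudo almost periodic.
\item[$(H_2)$] The functions $f_j,g_j,\delta_j$ are Lipschitz, with constants
$L_j^f,L_j^g,L_j^\delta$.
\item[$(H_3)$] There are $\xi_1,\dots,\xi_n>0$ and a bounded measurable
$\lambda:\R\to\R$ with $\lMean\{\lambda\}>0$ such that
$\lambda(t)\le k_i(t)-\Gamma_i(t)$ for all $i$ and almost all $t$, where
\begin{align*}
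\Gamma_i(t)={}&\sum_{j=1}^n\frac{\xi_j}{\xi_i}
\Big(|c_{ij}(t)|L_j^f+|d_{ij}(t)|L_j^g\,e^{\int_{t-\eta_{ij}(t)}^t\lambda}\Big)\\
&+\frac{p-1}2\sum_{j=1}^n
\Big(\frac{\xi_j}{\xi_i}U_{ij}(t)L_j^\delta\,e^{\int_{t-r_{ij}(t)}^t\lambda}\Big)^2 .
\end{align*}
\end{itemize}
We call $\lambda$ a dissipation rate. It may be negative on arbitrarily long
intervals.

\begin{remark}\label{compare}
Hypothesis $(H_3)$ holds with a small constant $\lambda>0$, whatever the bounded
delays are, if for each $i$
\begin{equation}\label{simple}
\inf_t\Big\{k_i(t)-\sum_j\frac{\xi_j}{\xi_i}\big(|c_{ij}(t)|L_j^f+|d_{ij}(t)|L_j^g\big)
-\frac{p-1}2\sum_j\Big(\frac{\xi_j}{\xi_i}U_{ij}(t)L_j^\delta\Big)^2\Big\}>0 .
\end{equation}
The first two hypotheses of \cite{LCL} imply our $(H_1)$ and $(H_2)$. Their
third hypothesis, the first of their smallness conditions, already implies
\eqref{simple} with $\xi_i=1$.

To see this, write $k_i^-=\inf k_i$, let a superscript $+$ denote the supremum
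of the modulus, and put $R_i=\sum_j(U_{ij}^+L_j^\delta)^2$. By H\"older's
inequality, their hypothesis makes each of $\sum_jc_{ij}^+L_j^f$ and
$\sum_jd_{ij}^+L_j^g$ smaller than $k_i^-/\sqrt{12}$. For $p=2$ it gives
$R_i/2<k_i^-/12$. For $p>2$ it gives
\[
2^p3^{p-1}C_p\Big(\frac{p-2}2\Big)^{\frac{p-2}2}\,\frac2p\,
\Big(\frac{R_i}{k_i^-}\Big)^{\frac p2}<1,
\qquad C_p=\Big(\frac{p^{p+1}}{2(p-1)^{p-1}}\Big)^{\frac p2}\ge p^p ,
\]
and $y^y\ge e^{-1/e}$ then yields $R_i<k_i^-/(5p^2)$. In both cases the terms
subtracted in \eqref{simple} total less than $\frac23k_i^-$. So the results
below cover the setting of \cite{LCL} without its hypotheses $(A_1)$ and
$(H_4)$--$(H_6)$.
\end{remark}

Under $(H_2)$ each initial segment determines a unique solution, and its
supremum over a bounded time interval lies in $L^p$ \cite[Chapter 5]{Mao}. Let
$u^s$ be the solution on $[s,\infty)$ with $u^s_s=0$. For
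$\alpha\in L^1([-T,0],K)$, let $\Phi_T(\alpha)\in L^p(\Omega,\Cc)$ be the
segment at time $0$ of the solution with parameters $\alpha$ that starts from
the zero segment at time $-T$. By uniqueness,
\begin{equation}\label{shift}
u_t^{t-T}=\Phi_T(a^{[t]})\circ\theta_t\qquad\text{almost surely.}
\end{equation}

\begin{lemma}\label{local}
Assume $(H_2)$. For each $T>0$ there is $C_T$ such that, for all $s$ and all
solutions $x,x^*$ on $[s,\infty)$,
\begin{equation}\label{loc1}
\Big\|\sup_{[s,s+T]}|x|\Big\|_p\le C_T(1+[x_s]_p),\qquad
\Big\|\sup_{[s,s+T]}|x-x^*|\Big\|_p\le C_T[x_s-x_s^*]_p .
\end{equation}
Moreover, for $\alpha,\beta\in L^1([-T,0],K)$,
\begin{equation}\label{loc2}
\|\Phi_T(\alpha)-\Phi_T(\beta)\|_p^p\le C_T\int_{-T}^0|\alpha(t)-\beta(t)|\dd t .
\end{equation}
\end{lemma}
\begin{proof}
Constants depend only on $T,K,n,p$ and the functions $f_j,g_j,\delta_j$. Let
$F(a(t),x_t)$ be the pair formed by the drift and the diffusion coefficient of
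\eqref{net}. Since the delays are deterministic, for $e\in K$ we have
\[
\|F(e,\phi)\|_p\le C(1+[\phi]_p),\qquad
\|F(e,\phi)-F(e,\psi)\|_p\le C[\phi-\psi]_p .
\]
By the H\"older and Burkholder--Davis--Gundy inequalities, an It\^o process $z$
with coefficient pair $Z$ satisfies
\begin{equation}\label{bdg}
\E\sup_{[s,t]}|z-z(s)|^p\le C(t-s)^{\frac p2-1}\int_s^t\|Z(v)\|_p^p\dd v
\qquad(0<t-s\le T).
\end{equation}
Gronwall's inequality now gives \eqref{loc1}.

Let $y^\alpha,y^\beta$ be the solutions defining $\Phi_T(\alpha),\Phi_T(\beta)$.
They vanish on $[-T-\rho,-T]$. By \eqref{loc1} and \eqref{bdg},
\[
\|y^\beta(t)\|_p\le C,\qquad\|y^\beta(t)-y^\beta(t')\|_p\le C|t-t'|^{1/2}
\qquad(t,t'\in[-T-\rho,0]).
\]
The first bound controls a change in the weights, and the second a change in the
delays. As $K$ is bounded, they give
\[
\|F(\alpha(t),y^\beta_t)-F(\beta(t),y^\beta_t)\|_p\le C|\alpha(t)-\beta(t)|^{1/2}.
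\]
Since $p\ge2$, it follows from \eqref{bdg} that
$\varphi(t)=\E\sup_{[-T-\rho,t]}|y^\alpha-y^\beta|^p$ satisfies
$\varphi(t)\le C\int_{-T}^t(\varphi+|\alpha-\beta|)$. Gronwall's inequality
gives \eqref{loc2}.
\end{proof}

By \eqref{loc1}, an entire solution is bounded as soon as
$\sup_t\|x(t)\|_p<\infty$.

\begin{lemma}\label{comparison}
Assume $(H_2)$ and $(H_3)$. There is $C$ such that, for all $s\le t$ and all
solutions $x,x^*$ on $[s,\infty)$,
\begin{equation}\label{contract}
\|x(t)-x^*(t)\|_p\le Ce^{-\int_s^t\lambda}[x_s-x_s^*]_p,\qquad
\|x_t-x_t^*\|_p\le Ce^{-\int_s^t\lambda}\|x_s-x_s^*\|_p .
\end{equation}
\end{lemma}
\begin{proof}
Put $z=x-x^*$ and $y_i(t)=\|z_i(t)\|_p$. Apply It\^o's formula to $|z_i|^p$. The
stochastic integral is a martingale by \eqref{loc1}, so $y_i^p$ is locally
absolutely continuous on $[s,\infty)$. The independence of the $w_j$ and
H\"older's inequality give, almost everywhere,
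\begin{align*}
(y_i^p)'\le{}&-pk_iy_i^p+py_i^{p-1}\sum_j
\big(|c_{ij}|L_j^fy_j(t)+|d_{ij}|L_j^gy_j(t-\eta_{ij}(t))\big)\\
&+\frac{p(p-1)}2\,y_i^{p-2}\sum_j\big(U_{ij}L_j^\delta\,y_j(t-r_{ij}(t))\big)^2 .
\end{align*}
Define
\[
N_i(t)=\Big(\xi_i^{-1}y_i(t)e^{\int_s^t\lambda}\Big)^p\quad(t\ge s-\rho),
\qquad N(t)=\max_i\max_{[s-\rho,t]}N_i .
\]
For $s-\rho\le v\le t$ we have $y_j(v)\le\xi_je^{-\int_s^v\lambda}N(t)^{1/p}$.
Inserting this in the two sums and in their prefactors, and using $(H_3)$, we
obtain
\[
N_i'\le p(\lambda-k_i)N_i+p\Gamma_iN\le p\Gamma_i(N-N_i)\le\kappa(N-N_i),
\]
where $\kappa=p\max_i\sup\Gamma_i<\infty$. Hence, for $s\le t\le t_1$,
\[
N_i(t)\le N(t_1)-e^{-\kappa(t_1-s)}\big(N(t_1)-N(s)\big).
\]
If $N(t_1)>N(s)$, the maximum defining $N(t_1)$ is attained in $[s,t_1]$, which
contradicts this bound. So $N$ is constant on $[s,\infty)$. As $\lambda$ is
bounded, the first inequality in \eqref{contract} follows for all $t\ge s-\rho$.
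The second follows from the first and \eqref{loc1}, applied at the time
$\max\{s,t-\rho\}$.
\end{proof}

\begin{definition}
An entire solution $x$ \emph{attracts in density} if
\begin{equation}\label{attp}
\lim_{T\to\infty}\um{t\mapsto1\wedge\|x_t-u_t^{t-T}\|_p}=0 .
\end{equation}
It \emph{attracts in density in distribution} if
\begin{equation}\label{attd}
\lim_{T\to\infty}\um{t\mapsto d_{BL}(\law x_t,\law u_t^{t-T})}=0 .
\end{equation}
\end{definition}

By \eqref{bl}, \eqref{attp} implies \eqref{attd}. Both conditions involve only
the zero initial segment, and both allow large errors on sets of small density.

\begin{theorem}\label{exist}
Assume $(H_2)$ and $(H_3)$. Then \eqref{net} has exactly one entire solution $x$
with
\begin{equation}\label{temper}
\liminf_{t\to-\infty}\|x_t\|_p<\infty ,
\end{equation}
and $x$ attracts in density. If $\inf_t\int_{t-T_0}^t\lambda>0$ for some
$T_0>0$, then $x$ is bounded.
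\end{theorem}
\begin{proof}
Fix $0<\gamma<\lMean\{\lambda\}$. If $v-1\le v'<v$, then $u^{v'}$ and $u^v$ are
solutions on $[v,\infty)$ whose segments at time $v$ differ by at most $C_1$ in
$L^p$, by \eqref{loc1}. Let $s'<s\le t$. We pass from $u^s$ to $u^{s'}$ through
$u^{s-1},u^{s-2},\dots$ and apply \eqref{contract} at each step. This gives
\begin{equation}\label{tele}
\|u_t^{s'}-u_t^s\|_p\le C\sum_{j=0}^\infty e^{-\int_{s-j}^t\lambda}.
\end{equation}
By \eqref{max1}, the right side is finite and tends to zero as $s\to-\infty$ for
fixed $t$. Thus $u^s$ converges in $L^p(\Omega,C(J,\R^n))$ for each compact
interval $J$. The limit $x$ is continuous and adapted. It is an entire solution
by the continuous dependence in \eqref{loc1}, and \eqref{tele} holds with $x$ in
place of $u^{s'}$.

Let $0<\varepsilon<1/2$ and take $G$ from Lemma \ref{maximal}. By \eqref{max2}
and \eqref{tele}, there is $C_\varepsilon$ with
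\begin{equation}\label{good}
\|x_t-u_t^{t-T}\|_p\le C_\varepsilon e^{-\gamma T}\qquad(t\notin G,\ T\ge0).
\end{equation}
The upper mean in \eqref{attp} is therefore at most
$\varepsilon+C_\varepsilon e^{-\gamma T}$, and \eqref{attp} follows. Since
$\dens G<1/2$, the complement of $G$ is unbounded below. So \eqref{good} with
$T=0$ gives \eqref{temper}. If $\inf_t\int_{t-T_0}^t\lambda>0$, the sum in
\eqref{tele} with $s=t$ is bounded in $t$, and so is $\|x_t\|_p$.

Finally, let $x^*$ be an entire solution with $\|x^*_{s_m}\|_p\le R$ along a
sequence $s_m\to-\infty$. By \eqref{contract} and \eqref{max1},
$\|x_t^*-u_t^{s_m}\|_p\le CRe^{-\int_{s_m}^t\lambda}\to0$. Hence $x^*=x$.
\end{proof}

The next theorem does not use $(H_3)$.

\begin{theorem}\label{transfer}
Let $\mu,\nu\in\mathcal M$ and assume $(A)$, $(H_1)$ and $(H_2)$. There is a
removable set $S$ such that every entire solution $x$ that attracts in density
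in distribution has the following properties.
\begin{itemize}
\item[(i)] The processes $t\mapsto x_t$ and $t\mapsto x(t)$ are Besicovitch
$(\mu,\nu)$-pseudo almost periodic in distribution. A decomposition is
$x_t=\one_{S^c}(t)x_t+\one_S(t)x_t$.
\item[(ii)] If the parameters have classical almost periodic parts, there is
also a decomposition $x_t=X_1(t)+X_2(t)$ in which $\law X_1$ is classical and
$X_2$ vanishes outside $S$.
\item[(iii)] If $x$ is bounded and attracts in density, then
$t\mapsto\one_{S^c}(t)\,x_t\circ\theta_{-t}$ is Besicovitch almost periodic in
$L^p(\Omega,\Cc)$, and $t\mapsto\|\one_S(t)x_t\|_p$ is ergodic.
\end{itemize}
\end{theorem}
\begin{proof}
Let $a^1:\R\to K$ be a vector of almost periodic parts of the parameters, chosen
classical in case (ii). It is Besicovitch almost periodic by Lemma \ref{joint},
and $|a-a^1|$ is bounded and ergodic. Theorem \ref{structure} provides a
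removable $S$ with $\um{|a-a^1|\one_{S^c}}=0$.

(i) Let $\U$ be the space of laws on $\Cc$ with the metric $d_{BL}$. Put
$X(t)=\law x_t$, which is continuous in $t$, and $\Psi_T=\law\Phi_T$. The maps
$\Psi_T$ are uniformly continuous by \eqref{loc2} and \eqref{bl}. By
\eqref{shift}, condition \eqref{attd} says that
$D(X,\Psi_T(a^{[\cdot]}))\to0$. Theorem \ref{memory}(i) with
$o=\boldsymbol\delta_0$ shows that the law of $\one_{S^c}(t)x_t$ is Besicovitch
almost periodic. The distance from the law of $\one_S(t)x_t$ to
$\boldsymbol\delta_0$ is at most $2\one_S(t)$, so it is ergodic. The claim for
$x(t)=x_t(0)$ follows, since evaluation at $0$ is linear and $1$-Lipschitz.

(ii) Take $T(t)$ from Theorem \ref{memory}(ii). Put $X_1(t)=x_t$ on $S^c$ and
$X_1(t)=\Phi_{T(t)}((a^1)^{[t]})\circ\theta_t$ on $S$.

(iii) Apply Theorem \ref{memory}(i) with $\U=L^p(\Omega,\Cc)$,
$\md(\phi,\psi)=1\wedge\|\phi-\psi\|_p$, $o=0$, $\Psi_T=\Phi_T$ and
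$X(t)=x_t\circ\theta_{-t}$. Here $X$ is continuous, because the shifts act on
$L^p(\Omega,\Cc)$ as a strongly continuous group of isometries. By
\eqref{shift}, the approximation hypothesis is \eqref{attp}. On bounded sets
$\md$ is comparable to the norm distance, which gives the first claim. The
second follows from $\|\one_S(t)x_t\|_p\le C\one_S(t)$.
\end{proof}

We now obtain the main result.

\begin{theorem}\label{main}
Let $\mu,\nu\in\mathcal M$ and assume $(A)$ and $(H_1)$--$(H_3)$. Then
\eqref{net} has exactly one entire solution $x$ satisfying \eqref{temper}. This
solution and its segment process are Besicovitch $(\mu,\nu)$-pseudo almost
periodic in distribution, and Theorem \ref{transfer}(ii) applies to $x$. For
each $0<\gamma<\lMean\{\lambda\}$ there is $C_\gamma$ such that every solution
$x^*$ on $[0,\infty)$ satisfies
\[
\E|x(t)-x^*(t)|^p\le C_\gamma e^{-p\gamma t}\sup_{-\rho\le s\le0}\E|x(s)-x^*(s)|^p,
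\qquad t\ge0 .
\]
If $\inf_t\int_{t-T_0}^t\lambda>0$ for some $T_0>0$, and in particular if
\eqref{simple} holds, then $x$ is bounded and has the properties in Theorem
\ref{transfer}(iii).
\end{theorem}
\begin{proof}
The solution of Theorem \ref{exist} attracts in density, so Theorem
\ref{transfer} applies to it. The stability estimate follows from
\eqref{contract} with $s=0$ and \eqref{max1}.
\end{proof}

For uniform attraction, $(H_3)$ can be replaced by an exact condition. Call an
entire solution $x$ \emph{uniformly attracting} if for all $R,\varepsilon>0$
there is $T$ such that $\|x_t-x_t^*\|_p\le\varepsilon$ whenever $s\in\R$,
$t\ge s+T$ and $x^*$ is a solution on $[s,\infty)$ with $\|x_s^*\|_p\le R$.

\begin{theorem}\label{iff}
Let $\mu,\nu\in\mathcal M$ and assume $(A)$, $(H_1)$ and $(H_2)$. The network
\eqref{net} has a bounded, uniformly attracting entire solution that is
Besicovitch $(\mu,\nu)$-pseudo almost periodic in distribution if and only if
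both of the following hold.
\begin{itemize}
\item[(a)] $\sup_{s\le t}\|u_t^s\|_p<\infty$.
\item[(b)] For all $R,\varepsilon>0$ there is $T$ such that
$\|y_t-y_t^*\|_p\le\varepsilon$ whenever $s\in\R$, $t\ge s+T$ and $y,y^*$ are
solutions on $[s,\infty)$ with $\|y_s\|_p,\|y_s^*\|_p\le R$.
\end{itemize}
In that case it is the only bounded entire solution, and all parts of Theorem
\ref{transfer} apply to it.
\end{theorem}
\begin{proof}
If such a solution exists, (b) follows from the triangle inequality. Condition
(a) follows from the attraction when $t-s$ is large, and from \eqref{loc1}
otherwise.

Conversely, let $R>0$ bound the supremum in (a), let $\varepsilon>0$, and take
$T$ from (b). For $s'<s\le t-T$, both $u^{s'}$ and $u^s$ are solutions on
$[s,\infty)$ with initial norm at most $R$. Hence
$\|u_t^{s'}-u_t^s\|_p\le\varepsilon$. As in Theorem \ref{exist}, $u^s$ converges
as $s\to-\infty$ to an entire solution $x$, and $\|x_t\|_p\le R$ for all $t$. By
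(b), $x$ is uniformly attracting. In particular it is the only bounded entire
solution, and it satisfies \eqref{attp}. Theorem \ref{transfer} completes the
proof.
\end{proof}

\begin{remark}
Suppose that $\|y_t-y_t^*\|_p\le Ce^{-\gamma(t-s)}\|y_s-y_s^*\|_p$ for all
$s\le t$ and all pairs of solutions, with $\gamma>0$. Then (b) holds, and so
does (a), by the argument for \eqref{tele}. Thus, under $(A)$, $(H_1)$ and
$(H_2)$, any proof of this estimate, for instance by a Lyapunov functional or a
matrix inequality, also yields the pseudo almost periodic solution.
\end{remark}

\section{Examples}

Throughout this section $G_0=\bigcup_{m\ge1}[m^3,m^3+m]$. This set has density
zero, so $\one_{G_0}$ is classical with mean zero.

\begin{example}
Take $n=p=2$, $\mathrm{d}\mu=e^t\dd t$ and $\mathrm{d}\nu=\mathrm{d}t$. Then
$(A)$ holds, while $(A_1)$ of \cite{LCL} fails. Let $\chi$ be any measurable
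function with $|\chi|\le1$ that vanishes on $(0,\infty)$, so that $|\chi|$ is
ergodic. Put
\begin{gather*}
f_j(x)=x,\qquad g_j(x)=\tanh x,\qquad\delta_j(x)=\cos x,\\
k_i(t)=3+3\cos(\sqrt2\,t)-5\cdot\one_{G_0}(t),\qquad I_i(t)=\cos t+\chi(t),\\
c_{ij}(t)=\tfrac14\big(\cos(\sqrt{i+j}\,t)+\chi(t)\big),\qquad
d_{ij}(t)=\tfrac14\sin t,\qquad U_{ij}(t)=\tfrac34\sin(\sqrt3\,t),\\
\eta_{ij}(t)=\tfrac1{20}(t-\lfloor t\rfloor),\qquad
r_{ij}(t)=\tfrac1{80}\big(2+\operatorname{sign}(\sin t)+\chi(t)\big).
\end{gather*}
Hypotheses $(H_1)$ and $(H_2)$ hold, with $\rho=1/20$. Take $\xi_i=1$ and
$\lambda=k_1-5/2\le7/2$. The exponentials in $(H_3)$ are at most
$e^{7/40}<1.2$, so
\[
\Gamma_i\le1+\tfrac12\cdot1.2+\tfrac9{16}\cdot1.44=2.41<\tfrac52,
\qquad\lMean\{\lambda\}=\Mean\{\lambda\}=\tfrac12 .
\]
Theorem \ref{main} applies with every rate $\gamma\in(0,1/2)$. The delays are
discontinuous, and the average of $k_i$ over $[m^3,m^3+m]$ tends to $-2$.
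\end{example}

\begin{example}[The mean condition is sharp]\label{sharp}
Let $n\ge1$ and $p\ge2$ be arbitrary. Let $f_j,g_j,\delta_j$ be the identity,
let the delays be zero, and put
\[
k_i=k,\quad c_{ij}=c/n,\quad d_{ij}=d/n,\quad U_{i1}=U,\quad
U_{ij}=0\ \ (j>1),\quad I_i=1,
\]
where $k,U$ and $c,d\ge0$ are bounded classical functions. Put $\kappa=k-c-d$.
With $\xi_i=1$, the inequality $\lambda\le k_i-\Gamma_i$ is an equality for
\[
\lambda=\kappa-\tfrac{p-1}2U^2 .
\]
Two solutions that differ by $(1,\dots,1)$ at time $s$ differ by
$Z(t,s)(1,\dots,1)$ at time $t$, where
\[
Z(t,s)=\exp\Big(-\int_s^t\big(\kappa+\tfrac12U^2\big)\dd v+\int_s^tU\dd w_1\Big),
\qquad\|Z(t,s)\|_p=e^{-\int_s^t\lambda}.
\]
A solution can therefore be globally exponentially stable in $p$-th mean only if
$\Mean\{\lambda\}>0$, and its rate is at most $\Mean\{\lambda\}$. On this family
$(H_3)$ is necessary and sufficient for the conclusion of Theorem \ref{main},
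and the bound on the rate cannot be raised.

Existence itself fails at the same threshold. Let the coefficients be constant
with $0<\kappa\le\frac{p-1}2U^2$, and suppose that an entire solution $x$
satisfies \eqref{temper}. Since $(x_i-x_1)'=-k(x_i-x_1)$ and $k>0$, all
components are equal. Hence
\[
x_1(t)=Z(t,s)x_1(s)+\int_s^tZ(t,v)\dd v .
\]
Here $Z(t,s)$ is independent of $x_1(s)$ and has mean $e^{-\kappa(t-s)}$.
Letting $s\to-\infty$ along a sequence given by \eqref{temper}, we find that
$x_1(t)=\int_{-\infty}^tZ(t,v)\dd v$ is positive and stationary. But then
$\|x_1(1)\|_p>\|Z(1,0)\|_p\|x_1(0)\|_p\ge\|x_1(0)\|_p$, a contradiction.

Finally, take $c=d=U=0$ and $k=1-2\cdot\one_{G_0}$, so that
$\Mean\{\lambda\}=1$. The solution of Theorem \ref{main} is positive and
satisfies $x_1(m^3+s)\ge e^s-1$ for $0\le s\le m$. It is unbounded, and even its
Besicovitch seminorm is infinite. So it cannot be found in the fixed point space
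of \cite{LCL}.
\end{example}

\begin{example}[Exponential stability alone is not enough]
Let $\mu=\nu$ be Lebesgue measure, $J_m=[(2m)^2,(2m+1)^2)$ and
$\varpi_m=1+m\sqrt2-\lfloor m\sqrt2\rfloor$ for $m\ge1$. Writing
$z=x_1+\mathrm ix_2$, consider the linear network without noise
\[
z'=\mathrm i\varpi_mz\ \text{ on }J_m,\qquad z'=1-z\ \text{ elsewhere}.
\]
Its parameters are step functions with $O(\sqrt H)$ jumps in $[-H,H]$, so they
are Besicovitch almost periodic. The distance between two solutions at time
$t\ge0$ equals the initial distance times
$\exp(-|[0,t]\setminus\bigcup_mJ_m|)\le Ce^{-t/3}$. The unique bounded entire
solution equals $1$ for $t\le4$ and satisfies $|z|\le1$. Its modulus is constant
on $J_m$ and tends to $1$ with $m$. The $\varpi_m$ are equidistributed in
$[1,2]$, so summation by parts gives
\[
\Delta_z(\tau)\ge\frac14\int_1^2|e^{\mathrm i\varpi\tau}-1|\dd\varpi
\longrightarrow\frac1\pi\qquad(|\tau|\to\infty).
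\]
For point masses in the unit disc, $d_{BL}$ is the distance between the points.
Hence $\law z$ is not Besicovitch almost periodic. For the present measures,
\eqref{bl} shows that $z$ is not pseudo almost periodic in distribution either.
Thus attraction in density cannot be replaced in Theorem \ref{transfer} by
boundedness and exponential stability from time $0$.
\end{example}

\begin{example}[Condition $(A)$ cannot be omitted]
Let $\mu=\nu$ be Lebesgue measure restricted to $G=\bigcup_jQ_{2j}$. Choose
$\epsilon_j\in\{0,1\}$, $j\in\mathbb Z$, such that
$\{j:\epsilon_{j+m}\ne\epsilon_j\}$ has density $1/2$ for each integer $m\ne0$.
Almost every coin tossing sequence will do. Let $I=\epsilon_j$ on $Q_{2j-1}$ and
$I=0$ on $G$. Then $I$ is ergodic, and $x'=-x+I$ satisfies $(H_1)$--$(H_3)$. Its
bounded solution obeys
\[
x(2j+s)=e^{-s}(1-e^{-1})\sum_{i\ge0}e^{-2i}\epsilon_{j-i}\qquad(0\le s<1).
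\]
Hence $|x(t+2m)-x(t)|\ge1/6$ on $Q_{2j}$ whenever
$\epsilon_{j+m}\ne\epsilon_j$. If $x=X_1+X_2$ as in Definition \ref{defpap},
then \eqref{bl} would give $\Delta_{\law X_1}(2m)\ge1/24$ for all $m\ne0$. By
Lemma \ref{joint}, however, this is an almost periodic sequence vanishing at
$m=0$, so it takes arbitrarily small values at some $m\ne0$.
\end{example}

\section{Conclusion}

For the network \eqref{net} with Lipschitz activations and bounded Besicovitch
pseudo almost periodic parameters, and under the translation condition on $\mu$,
an entire solution inherits pseudo almost periodicity in distribution whenever
it attracts in density. A dissipation rate with positive lower Besicovitch mean
produces such a solution and makes it exponentially stable in $p$-th mean. This
replaces the smallness conditions of \cite{LCL} and admits pseudo almost
periodic, discontinuous delays.

The mean condition is exact on the family of Example \ref{sharp}. It ignores the
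signs of the weights, and we do not claim that it is necessary for every
network. For bounded, uniformly attracting solutions the exact condition is that
of Theorem \ref{iff}. Unbounded parameters, unbounded delays and moments of
order $p<2$ are not treated here.

\begin{thebibliography}{99}

\bibitem{ABG} J. Andres, A.M. Bersani, R.F. Grande, Hierarchy of almost-periodic
function spaces, Rend. Mat. Appl. 26 (2006) 121--188.

\bibitem{Bes} A.S. Besicovitch, Almost Periodic Functions, Cambridge University
Press, Cambridge, 1932.

\bibitem{BCE} J. Blot, P. Cieutat, K. Ezzinbi, Measure theory and pseudo almost
automorphic functions: New developments and applications, Nonlinear Anal. 75
(2012) 2426--2447.

\bibitem{MR} O. Mellah, P. Raynaud de Fitte, Counterexamples to mean square
almost periodicity of the solutions of some SDEs with almost periodic
coefficients, arXiv:1208.6384.

\bibitem{CL} D. Cheban, Z. Liu, Periodic, quasi-periodic, almost periodic,
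almost automorphic, Birkhoff recurrent and Poisson stable solutions for
stochastic differential equations, arXiv:1702.02718.

\bibitem{Bed1} F. Bedouhene, N. Challali, O. Mellah, P. Raynaud de Fitte,
M. Smaali, Almost automorphy and various extensions for stochastic processes,
arXiv:1412.5032.

\bibitem{Bed2} F. Bedouhene, N. Challali, O. Mellah, P. Raynaud de Fitte,
M. Smaali, Almost periodic solution in distribution for stochastic differential
equations with Stepanov almost periodic coefficients, arXiv:1703.00282.

\bibitem{LW} Y. Li, X. Wang, Besicovitch almost periodic stochastic processes
and almost periodic solutions of Clifford-valued stochastic neural networks,
Discrete Contin. Dyn. Syst. B 28 (2023) 2154--2183.

\bibitem{LCL} Y. Li, Y. Cao, B. Li, Besicovitch pseudo almost periodic
stochastic processes and their applications to delayed stochastic neural
networks, arXiv:2611.33209.

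\bibitem{LC} Y. Li, Y. Cao, Besicovitch-like pseudo almost automorphic
stochastic processes: theory and applications to semilinear SDEs,
arXiv:2611.13775.

\bibitem{CKV} D.N. Chalishajar, M. Kosti\'c, D. Velinov, Weyl pseudo almost
periodic type solutions to semilinear stochastic evolution equations driven by
fractional Brownian motion, arXiv:2609.25321.

\bibitem{Yo} T. Yoshizawa, Stability Theory and the Existence of Periodic
Solutions and Almost Periodic Solutions, Springer, New York, 1975.

\bibitem{LLW} Yong Li, Z. Liu, W. Wang, Almost periodic solutions and stable
solutions for stochastic differential equations, arXiv:1609.05726.

\bibitem{GGL} M.E. Gilmore, C. Guiver, H. Logemann, Incremental input-to-state
stability for Lur'e systems and asymptotic behaviour in the presence of Stepanov
almost periodic forcing, J. Differential Equations 300 (2021) 692--733.

\bibitem{Fi} A.M. Fink, Almost Periodic Differential Equations, Lecture Notes in
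Math. 377, Springer, Berlin, 1974.

\bibitem{BC} S. Boyd, L.O. Chua, Fading memory and the problem of approximating
nonlinear operators with Volterra series, IEEE Trans. Circuits Syst. 32 (1985)
1150--1161.

\bibitem{RF} P. Raynaud de Fitte, Almost periodicity and periodicity for
nonautonomous random dynamical systems, arXiv:2001.07502.

\bibitem{ZZ} W. Zhang, Z.-H. Zheng, Random almost periodic solutions of random
dynamical systems, arXiv:1909.01586.

\bibitem{Ng} P.H.A. Ngoc, Novel criteria for exponential stability in mean
square of stochastic functional differential equations, Proc. Amer. Math. Soc.
148 (2020) 3427--3436.

\bibitem{CY} H. Chen, C. Yuan, Stability analysis for nonlinear neutral
stochastic functional differential equations, SIAM J. Control Optim. (2024).

\bibitem{Ma} J. Marcinkiewicz, Une remarque sur les espaces de M. Besicovitch,
C. R. Acad. Sci. Paris 208 (1939) 157--159.

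\bibitem{Mao} X. Mao, Stochastic Differential Equations and Applications, 2nd
ed., Horwood, Chichester, 2007.

\end{thebibliography}
\end{document}
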